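\documentclass[a4paper]{article}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{Diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Escape from a wrong funnel in consensus based optimization:\\ sharp thresholds and the advantage of jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that Poisson jumps improve consensus based optimization (CBO) after a bad initialization, and we determine by how much. The Euler scheme for jump-diffusion CBO in $\R^d$ is started within distance $\eps$ of a local minimum, from which the better funnel can be reached only by changing every coordinate. We find an explicit exponent $\mu_d$ with the following property as $\eps\to0$. The swarm reaches the global minimizer if the number of particles exceeds $\eps^{-\mu_d}$ and the weight parameter exceeds $(\mu_d-1)\log(1/\eps)/\Delta$, where $\Delta$ is the gap between the two minima. It stays trapped if either quantity falls short, to leading logarithmic order. Without jumps, $\mu_d$ is proportional to $d$. With jumps of any positive intensity and size, $\mu_d$ is bounded in $d$. The gain is lost if the particles share one Poisson clock. We also give objectives on which, at fixed $\eps$, jumps reduce the number of function evaluations from exponential in $d$ to bounded in $d$.
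\end{abstract}

\section{Introduction}

Consensus based optimization (CBO) searches for the global minimizer $x^*$ of a function $f:\R^d\to\R$ with $N$ particles \cite{PTTM,CCTT,CJLZ}. Each particle drifts towards the consensus point, which is the average of the swarm with weights $e^{-\alpha f}$, and receives noise proportional to its distance from that point. The noise dies out as the swarm contracts. A swarm started in the wrong place may therefore stop there.

Kalise, Sharma and Tretyakov \cite{KST} added compound Poisson jumps to this dynamics. They reported higher success rates and argued that jumps matter most when no good initial guess is available. Their theorems hold equally with and without jumps, so the advantage remained an empirical observation. The aim of this paper is to prove it and to measure it.

We work with the algorithm that is actually run, namely the Euler scheme with a fixed time step. The swarm starts within distance of order $\eps$ from a local minimizer whose value exceeds $\min f$ by $\Delta$. After rescaling, this is a swarm of unit width at distance of order $1/\eps$ from $x^*$. We write $N\approx\eps^{-\nu}$ and $\alpha\approx a\log(1/\eps)$, with $a=\infty$ allowed, and let $\eps\to0$. Our results are as follows.
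\begin{itemize}
\item[(i)] \emph{A sharp threshold.} Suppose that the points at least as good as the local minimizer lie in one open orthant seen from it. Under a stability condition on the noise, there is an explicit exponent $\mu_d$ such that, with probability tending to one,
\[
\begin{array}{ll}
\text{the swarm gathers near $x^*$ in $O(\log(1/\eps))$ steps} & \text{if } \min(\nu,1+a\Delta)>\mu_d,\\[2pt]
\text{the consensus point stays at the local minimizer} & \text{if } \min(\nu,1+a\Delta)<\mu_d
\end{array}
\]
(Theorems~\ref{th:success} and~\ref{th:trap}). Trapping lasts for $\eps^{-o(1)}$ steps for every $\alpha$, and forever if $\alpha\le\eps^{-2+c}$ (Theorem~\ref{th:forever}). For a general local minimizer and $\alpha=\infty$, the critical value of $\nu$ for escape is $\mu_k$, where $k$ is the number of coordinates that must change (Theorem~\ref{th:k}).

\item[(ii)] \emph{Jumps remove the dimension from the exponent.} Without jumps, $\mu_d=d\mu_1$. With jumps of any positive intensity and size, $\sup_d\mu_d<\infty$ (Theorem~\ref{th:exp}). In the mean-square stable regime, anisotropic Brownian CBO thus needs more than $\eps^{-2d}$ particles. Rare large jumps of the same total variance bring the exponent arbitrarily close to $2$, in all dimensions at once.

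\item[(iii)] \emph{The arrangement of the clocks is essential.} The gain arises because one Poisson clock serves all coordinates of a particle, while different particles have independent clocks. For the common-clock variant of \cite{KST}, and for isotropic Brownian CBO at a fixed contraction rate, the exponent is at least proportional to $d$ (Theorem~\ref{th:others}).

\item[(iv)] \emph{An exponential gap at fixed $\eps$.} On an explicit family of objectives, the stable anisotropic Brownian scheme needs $e^{cd}$ evaluations to get below the local minimum. With jumps, a number independent of $d$ suffices (Theorem~\ref{th:gap}).
\end{itemize}

The existing convergence theory gives sufficient conditions. Global convergence was proved in \cite{FKR} when $x^*$ lies in the support of the initial law, and this condition was removed for the mean-field equation in \cite{FS}. Finite swarms are usually treated through quantitative mean-field limits \cite{GHV,BRV1}, whose constants grow at least exponentially in $\alpha$. Anisotropic noise is known to exploit separable objectives \cite{BRV2}; result (i) gives its cost in the opposite situation. Premature collapse can also be avoided by changing the model so that the noise does not vanish \cite{BDP,FHKM}. Further jump models are analysed in \cite{BIP,AAFH}. The convergence theorem of \cite{AAFH} concerns the mean-field equation with $x^*$ in the initial support, and the comparison with diffusion there is numerical. We know of no earlier proof that jumps reduce the required swarm size, nor of matching necessary and sufficient conditions on $N$ and $\alpha$.

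Several ingredients come from elsewhere. The exponent $\mu_1$ is the Kesten--Goldie index of a random affine recursion \cite{Kes,Gol}, and we reach it by Cram\'er's change of measure. Simultaneous large values of diagonal recursions are studied in \cite{MW,DM}. A random mutation strength shared by all coordinates is known to help evolutionary algorithms cross gaps \cite{DLMN}. Our last step uses a quantitative Laplace principle in the spirit of \cite{FKR}. The difficulty specific to CBO is that the recursion is driven by the consensus point, which reacts strongly to the rare particles being counted. We handle this with a law of large numbers that is uniform over all paths of the consensus point, and we do not use a mean-field limit.

Section~\ref{sec:models} presents the schemes and the exponents. Section~\ref{sec:trap} contains the trapping results and Section~\ref{sec:conv} the convergence results. Examples are given in Section~\ref{sec:ex}.

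We put $L=\log(1/\eps)$, and ``whp'' means with probability tending to one as $\eps\to0$. Positive constants $C,c$ may change from line to line. They never depend on $\eps$ or on the time index, and inequalities are meant for small $\eps$. The plain average over the particles is denoted by $\av{\cdot}$.

\section{CBO schemes and their escape exponents}\label{sec:models}

We recall the schemes in Section~\ref{ssec:schemes}, compute the exponents in Section~\ref{ssec:exp}, and explain the threshold informally in Section~\ref{ssec:disc}.

\subsection{Review of the schemes}\label{ssec:schemes}

With constant coefficients, the model of \cite{KST} reads
\[
dX^i=-\beta(X^i-m)\,dt+\sqrt2\,\sigma\diag(X^i-m)\,dW^i+\gamma\diag(X^i-m)\,dJ^i .
\]
The $W^i$ are Wiener processes and the $J^i$ are compound Poisson processes of intensity $\lambda$, all independent. As in the experiments of \cite{KST}, the jump sizes are standard Gaussian vectors. Fix $\sigma>0$, $\gamma,\lambda\ge0$ and a step $h>0$ with $b:=1-\beta h\in[0,1)$. In coordinates $l=1,\dots,d$, the Euler scheme is
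\begin{equation}\label{scheme}
X^i_{n+1,l}=m_{n,l}+A^i_{n,l}\,(X^i_{n,l}-m_{n,l}),\qquad
m_n=\frac{\sum_iX^i_ne^{-\alpha f(X^i_n)}}{\sum_ie^{-\alpha f(X^i_n)}},
\end{equation}
where
\begin{equation}\label{mult}
A^i_{n,l}=b+\sigma_{P^i_n}\,\xi^i_{n,l},\qquad \sigma_j=(2\sigma^2h+\gamma^2j)^{1/2}.
\end{equation}
Here the $P^i_n$ are Poisson with mean $\lambda h$, the $\xi^i_{n,l}$ are standard Gaussian, and all are independent. We allow $\alpha=\infty$, in which case $m_n$ is the best particle, with ties broken by index. That particle does not move, so $f(m_n)$ is then non-increasing.

For $\lambda\gamma=0$, (\ref{scheme}) is the anisotropic Brownian scheme of \cite{CJLZ}. Two other schemes serve for comparison and appear only in Theorem~\ref{th:others}. The \emph{common-clock scheme}, which is Additional Model~3 of \cite{KST}, has $P^i_n=P_n$ for all $i$. The \emph{isotropic scheme} \cite{PTTM,CCTT} is
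\begin{equation}\label{iso}
X^i_{n+1}=m_n+b(X^i_n-m_n)+\varsigma|X^i_n-m_n|\,\xi^i_n,\qquad \varsigma>0,\quad \varrho:=b^2+d\varsigma^2<1 .
\end{equation}

\subsection{Escape exponents}\label{ssec:exp}

Let $A=(A_1,A_2,\dots)$ be distributed as in (\ref{mult}), with a single Poisson variable $P$.

\begin{assumption}\label{as:log}
$\E\log|A_1|<0$.
\end{assumption}

This says that a particle converges to a frozen consensus point, and it is in force throughout. It follows from $\E|A_1|<1$, which in turn follows from the usual mean-square condition
\begin{equation}\label{ms}
\E A_1^2=b^2+2\sigma^2h+\lambda\gamma^2h<1 .
\end{equation}
For $k\ge1$ and $q\ge0$ put
\[
\Phi_k(q)=\E\,|A_1\cdots A_k|^{q/k}.
\]
This function is finite and convex, with $\Phi_k(0)=1$, $\Phi_k'(0+)<0$ and $\Phi_k(q)\to\infty$. The \emph{escape exponent} $\mu_k$ is the unique positive root of $\Phi_k(q)=1$. Note that $\mu_1>1$ if and only if $\E|A_1|<1$, and that $\mu_1>2$ if and only if (\ref{ms}) holds.

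\begin{theorem}\label{th:exp}
The sequence $\mu_k$ is non-decreasing. If $\lambda\gamma=0$, then $\mu_k=k\mu_1$. If $\lambda\gamma>0$, then $\mu_\infty:=\lim_k\mu_k$ is finite, and for $\gamma>2$
\begin{equation}\label{mubound}
\mu_\infty\le\frac{\lambda h-\log(\lambda h)}{\log(\gamma/2)} .
\end{equation}
In particular, if (\ref{ms}) holds and $\gamma\to\infty$ with $\lambda\gamma^2>0$ fixed, then $\mu_\infty\to2$.
\end{theorem}

\begin{proof}
Let $B_p(j)=(\E|b+\sigma_j\xi|^p)^{1/p}$. Given $P$, the $A_l$ are i.i.d., so
\begin{equation}\label{PhiB}
\Phi_k(q)=\E\,B_{q/k}(P)^q .
\end{equation}
As $p\downarrow0$, $B_p(j)$ decreases to $B_0(j)=\exp\E\log|b+\sigma_j\xi|$. Hence $\Phi_k$ decreases to $\Phi_\infty(q)=\E B_0(P)^q$, and $\mu_k$ is non-decreasing. If $\lambda\gamma=0$, then $\Phi_k(q)=\Phi_1(q/k)^k$, which gives $\mu_k=k\mu_1$.

The variable $|b+\sigma_j\xi|$ stochastically dominates $|\sigma_j\xi|$, and $\E\log|\xi|=-0.635\ldots>-\log2$. Thus $B_0(j)>\sigma_j/2$, and for all $j$ and $k$
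\[
1=\Phi_k(\mu_k)\ge\PP(P=j)\,(\sigma_j/2)^{\mu_k}.
\]
If $\lambda\gamma>0$, any $j$ with $\sigma_j>2$ bounds $\mu_k$ uniformly in $k$. The choice $j=1$ gives (\ref{mubound}). The last claim follows from (\ref{mubound}) and $\mu_1>2$.
\end{proof}

\subsection{Discussion}\label{ssec:disc}

The following picture is heuristic and is not used in the proofs. To reach the other funnel, a particle must enlarge each coordinate of its displacement by a factor $1/\eps$. With Brownian noise these are $d$ independent rare events. With jumps, one rare event suffices: an unusually busy clock enlarges all coordinates together. If the particles have independent clocks, a large swarm contains such a clock. If they share one, adding particles does not supply it.

A swarm of width $u$ therefore sends a fraction $u^{\mu_d}$ of its particles to $x^*$. This explains the condition $\nu>\mu_d$. These explorers outweigh the rest of the swarm only if $a\Delta>\mu_d$, but less is needed. They displace the consensus point by about $u^{\mu_d}e^{\alpha\Delta}$, and every particle inherits this displacement as its new distance from the consensus point. The width thus follows the map $u\mapsto u^{\mu_d}e^{\alpha\Delta}$. The orbit of $u=\eps$ grows exactly when $1+a\Delta>\mu_d$.

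\section{Trapping results}\label{sec:trap}

Section~\ref{ssec:set} fixes the setting and proves moment bounds. Section~\ref{ssec:fin} proves trapping for $\eps^{-o(1)}$ steps, and Section~\ref{ssec:inf} for all time. Section~\ref{ssec:others} treats the two comparison schemes.

\subsection{Setting and moment bounds}\label{ssec:set}

We place the local minimizer at the origin and normalize its value to zero.

\begin{assumption}\label{as:f}
The function $f$ is continuous, has a unique global minimizer $x^*$, and satisfies $\liminf_{|x|\to\infty}f(x)/|x|^2>0$. It is $C^3$ near the origin, with $f(0)=0$, $\nabla f(0)=0$ and $\nabla^2f(0)$ positive definite. The gap $\Delta:=-f(x^*)$ is positive.
\end{assumption}

\begin{assumption}\label{as:reg}
The vectors $X^i_0/\eps$ are i.i.d., independent of the noise, with a fixed density supported in $[-1,1]^d$. Only $N$ and $\alpha\in(0,\infty]$ vary with $\eps$, and
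\[
(\log N)/L\to\nu\in(0,\infty),\qquad \alpha/L\to a\in[0,\infty].
\]
Moreover, either $\E|A_1|<1$ or $\liminf\alpha\eps^2>0$.
\end{assumption}

Both assumptions hold in Sections~\ref{sec:trap} and~\ref{sec:conv}. The set $K_0=\{x\ne0:f(x)\le0\}$ is compact. The \emph{order} $k$ of the trap is the least number of non-zero coordinates of a point of $K_0$. We call $f$ a \emph{two-funnel function} if $K_0$ lies in an open orthant. In that case $k=d$, and after reflecting coordinates we may take the orthant to be $(0,\infty)^d$.

Fix a small compact neighbourhood $K$ of $K_0$ and $r_0>0$ such that every point of $K$ has at least $k$ coordinates of modulus at least $2r_0$. For a two-funnel function we arrange that $K\subset[2r_0,\infty)^d$. With the norm $\|x\|=(x\cdot\nabla^2f(0)x/2)^{1/2}$, we have
\begin{equation}\label{fquad}
f(x)\ge c|x|^2\quad(x\notin K),\qquad f(x)=\|x\|^2+O(|x|^3)\quad(x\to0).
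\end{equation}
Let $\bar\alpha=\max(\alpha,1)$ and $w^\circ=e^{-\alpha f}I_{K^c}$. For finite $\alpha$ it follows that
\begin{equation}\label{wbound}
0\le1-w^\circ(x)\le C\min(1,\bar\alpha|x|^2).
\end{equation}

We write
\[
Y^i_n=X^i_n-m_n,\quad D_n=m_{n+1}-m_n,\quad \bar x_n=\av{X_n},\quad e_n=m_n-\bar x_n,\quad \zeta_{n,l}=\av{(A_{n,l}-b)Y_{n,l}},
\]
with $\zeta_{-1}=0$. The scheme gives
\begin{equation}\label{rec}
Y^i_{n+1,l}=A^i_{n,l}Y^i_{n,l}-D_{n,l},\qquad
\bar x_{n+1}=b\bar x_n+(1-b)m_n+\zeta_n,\qquad
D_n=e_{n+1}-be_n+\zeta_n .
\end{equation}
For independent centred variables $Z_i$ and $1\le p\le2$, the von Bahr--Esseen inequality \cite{vBE} states that $\E|\sum Z_i|^p\le2\sum\E|Z_i|^p$. Hence, with $\mathcal F_n$ denoting the history up to time $n$,
\begin{equation}\label{vbe}
\E\big(|\zeta_n|^p\mid\mathcal F_n\big)\le CN^{1-p}\av{|Y_n|^p},\qquad1\le p\le2 .
\end{equation}

For $\rho\in(0,1)$ define $U^i_{0,l}=1$ and $U^i_{n+1,l}=(|A^i_{n,l}|U^i_{n,l}+1)/\rho$. Induction in (\ref{rec}) shows that, for any $M\ge\eps$,
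\begin{equation}\label{dom}
\max_{s\le n}|m_s|\le M\quad\Longrightarrow\quad |Y^i_{n,l}|\le2MU^i_{n,l},\quad|X^i_{n+1,l}|\le2MU^i_{n+1,l}.
\end{equation}

\begin{lemma}\label{le:mom}
Let $0<p<\mu_1$, $0<q<\mu_k$ and
\[
G_n=\Big\langle\sum_{|S|=k}\prod_{l\in S}U_{n,l}^{q/k}\Big\rangle,
\]
where $S$ runs over subsets of $\{1,\dots,d\}$. If $\rho$ is close enough to $1$, then $\E|U^i_n|^p$ and $\E G_n$ are bounded uniformly in $n$ and $N$.
\end{lemma}

\begin{proof}
The first bound is the case $k=1$ of the second. Fix a particle and put $r=q/k$ and $t=\min(1,r)$. Let $H_n^r$ be the conditional expectation of $U_{n,1}^r$ given the Poisson variables of this particle. Given these variables the coordinates are i.i.d., so $\E G_n=\binom dk\E H_n^q$. The $t$-th power of the $L^r$ (quasi-)norm is subadditive, whence
\[
H_{n+1}^t\le\rho^{-t}\big(B_r(P_n)^tH_n^t+1\big).
\]
We have $q/t\ge1$, and $P_n$ is independent of $H_n$. Minkowski's inequality and (\ref{PhiB}) give
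\[
\|H_{n+1}\|_{L^q}^t\le\rho^{-t}\big(\Phi_k(q)^{t/q}\|H_n\|_{L^q}^t+1\big).
\]
It suffices to take $\rho>\Phi_k(q)^{1/q}$.
\end{proof}

From now on $\rho$ is close enough to $1$ for the finitely many exponents in use.

\subsection{Trapping on long time intervals}\label{ssec:fin}

Let $m_n^\circ$ and $m_n^K$ be the consensus points of the particles outside and inside $K$, and let $\pi_n$ be the share of the total weight carried by $K$. Then
\[
m_n=(1-\pi_n)m_n^\circ+\pi_nm_n^K .
\]
For $\alpha=\infty$, $\pi_n$ is the indicator that the best particle is in $K$. Choose $C_0\ge1$ with $\|x\|\le C_0$ on $[-1,1]^d$, and put
\[
u_{-1}=C_0\eps,\qquad u_n=\max(u_{n-1},\|m_n\|).
\]
Note that $u_0=C_0\eps$ and $\pi_0=0$.

The next lemma shows that $u_n$ cannot grow appreciably without help from $K$. The reason differs according to whether the weights are nearly equal or very unequal at the scale $u_n$. To separate the two cases, for $\eta>0$ we set
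\[
u^-=(\eps^{\eta}/\bar\alpha)^{1/2},\qquad u^+=\eps^{-\eta}u^-,\qquad
\hat u=\begin{cases}u^+,&u^-<u<u^+,\\ u,&\text{otherwise.}\end{cases}
\]
The map $u\mapsto\hat u$ is non-decreasing, and $u\le\hat u\le\eps^{-\eta}u$. In a recursion $v_{s+1}=c_s\hat v_s$ with $c_s\ge1$, we have $\hat v_s\ne v_s$ at most once. Comparison with this recursion gives
\begin{equation}\label{iter}
u_{s+1}\le c_s\hat u_s\ \text{ for }n'\le s<n\quad\Longrightarrow\quad u_n\le\eps^{-\eta}u_{n'}\prod_{n'\le s<n}c_s .
\end{equation}

\begin{lemma}\label{le:noinfl}
Let $0<2\eta<\kappa<1$ and $T=\eps^{-o(1)}$. There is $c>0$ such that, whp, the following hold for all $-1\le n<T$ with $u_n\le\eps^\kappa$:
\begin{enumerate}
\item[(a)] $\|m^\circ_{n+1}\|\le(1+\eps^c)\hat u_n$;
\item[(b)] if $u_n\le u^-$, then $\av{w^\circ(X_{n+1})}\ge1/2$ and $|m^\circ_{n+1}-\bar x_{n+1}|+|\zeta_n|\le\eps^cu_n$.
\end{enumerate}
\end{lemma}

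\begin{proof}
\emph{The case $u_n\le u^-$.} Here $\alpha\eps^2\le\eps^\eta$, so Assumption~\ref{as:reg} gives $\mu_1>1$. Take $1<p<\min(2,\mu_1)$ and $\eta'=\eta(p-1)/4$. By (\ref{vbe}), (\ref{dom}) and Lemma~\ref{le:mom}, $\E|\zeta_s/u_s|^p\le CN^{1-p}$. Markov's inequality and a union bound show that, whp, for all $s\le T$,
\[
\av{|U_s|^p}\le\eps^{-\eta'},\qquad|\zeta_s|\le\eps^cu_s .
\]
Write $X=X_{n+1}$. Then $\av{|X|^p}\le Cu_n^p\eps^{-\eta'}$ by (\ref{dom}), and $\bar\alpha u_n^2\le\eps^\eta$. We use (\ref{wbound}) together with $\min(1,y^2)\le y^p$ and $\min(1,y^2)\le y^{p-1}$ to obtain
\[
\av{1-w^\circ}\le C\eps^{\eta p/2-\eta'},\qquad
\av{(1-w^\circ)|X|}\le C\eps^{\eta'}u_n,\qquad
|\bar x_{n+1}|\le C\eps^{-\eta'}u_n .
\]
Claim (b) now follows from the identity
\[
\av{w^\circ}\,(m^\circ_{n+1}-\bar x_{n+1})=\av{1-w^\circ}\,\bar x_{n+1}-\av{(1-w^\circ)X}.
\]
By (\ref{rec}), $\bar x_{n+1}$ is a convex combination of $\bar x_0,m_0,\dots,m_n$ plus $\sum_{s\le n}b^{n-s}\zeta_s$. So $\|\bar x_{n+1}\|\le(1+C\eps^c)u_n$, and (a) follows after decreasing $c$.

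\emph{The case $u_n>u^-$.} For $n=-1$, (a) holds by convexity, so let $n\ge0$. Put $u=\hat u_n$. Since $u^-<\eps^\kappa$, we have $\bar\alpha=\alpha$. Hence $\alpha u^2\ge\eps^{-\eta}$, and also $u\le\eps^{\kappa/2}$.

Let $c_1=\nu/(4d)$. By Lemma~\ref{le:mom}, whp at least $N/2$ particles satisfy $|U^i_s|\le\eps^{-c_1}$ at each time $s\le T$. Given $\mathcal F_s$, each of them independently has $|A^i_s|\le\eps^{2c_1}$ with probability at least $c\eps^{\nu/2}$. So whp at every $s\le T$ some particle has both properties.

By (\ref{dom}), such a particle at time $n$ moves to $m_n+O(\eps^{c_1}u_n)$. It then lies outside $K$, and by (\ref{fquad}) its value is at most
\[
F:=(1+\eps^{c_2})u^2,\qquad\text{where }0<c_2<\min(c_1,\eta/2).
\]
By (\ref{fquad}) again, every $x\notin K$ with $f(x)\le F+\eps^{c_2}u^2$ satisfies $\|x\|\le(1+C\eps^{c_2})u$. If $\alpha=\infty$, this proves (a). Otherwise consider a particle $x\notin K$ with $f(x)=F+tu^2$ and $t\ge\eps^{c_2}$. Its normalized weight in $m^\circ_{n+1}$ is at most $\exp(-t\eps^{-\eta})$, and $|x|\le Cu\sqrt{2+t}$. All such particles together contribute at most $CNu\exp(-\eps^{-\eta/2}/2)$. Claim (a) follows by convexity of the norm.
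\end{proof}

On the event of Lemma~\ref{le:noinfl}, for $0\le n<T$ with $u_n\le\eps^\kappa$, we have
\begin{equation}\label{up}
u_{n+1}\le(1+\eps^c)\hat u_n+C\pi_{n+1}.
\end{equation}
For a two-funnel function we also have, in every coordinate $l$,
\begin{equation}\label{down}
\min(m_{n+1,l},D_{n,l})\ge2r_0\pi_{n+1}-C\hat u_n .
\end{equation}

\begin{theorem}\label{th:trap}
Let the trap have order $k$, and let $\min(\nu,1+a\Delta)<\mu_k$. Then for every $\eta>0$ and $T=\eps^{-o(1)}$, whp $\max_{n\le T}|m_n|\le\eps^{1-\eta}$.
\end{theorem}

\begin{proof}
Choose $q$ with $\min(\nu,1+a\Delta)<q<\mu_k$. Take $\kappa=1/2$ and $\eta$ small. By Lemma~\ref{le:mom}, whp $G_n\le\eps^{-\eta}$ for all $n\le T$. By (\ref{dom}), a particle in $K$ at time $n+1$ has $k$ coordinates with $U^i_{n+1,l}\ge c/u_n$. The fraction of particles in $K$ is therefore at most $Cu_n^q\eps^{-\eta}$.

Suppose that $u_n\le\eps^{1-2\eta}$. If $\nu<q$, this fraction is less than $1/N$, so $\pi_{n+1}=0$. If $1+a\Delta<q$, then $\alpha=O(L)$ and $u_n\le u^-$, and Lemma~\ref{le:noinfl}(b) gives
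\[
\pi_{n+1}\le Ce^{\alpha\Delta}u_n^q\eps^{-\eta}\le\eps^cu_n .
\]
In both cases (\ref{up}) yields $u_{n+1}\le(1+C\eps^c)\hat u_n$. By induction and (\ref{iter}), $u_n\le2C_0\eps^{1-\eta}\le\eps^{1-2\eta}$ for all $n\le T$. Since $\eta$ is arbitrarily small, the theorem follows.
\end{proof}

\subsection{Premature convergence}\label{ssec:inf}

When the initial weights are nearly equal, waiting longer does not help.

\begin{theorem}\label{th:forever}
In the setting of Theorem~\ref{th:trap}, let $\limsup(\log\alpha)/L<2$. Then for every $\eta>0$, whp $\sup_{n\ge0}|m_n|\le\eps^{1-\eta}$, and $m_n$ and all particles converge to a common limit.
\end{theorem}

\begin{proof}
Assumption~\ref{as:reg} gives $\mu_1>1$. Take $1<p<\min(2,\mu_1)$, and take $q>1$ with $\min(\nu,1+a\Delta)<q<\mu_k$. Put $\theta=\|A_1\|_{L^p}<1$. Choose $\rho$ close to $1$ and then $\rho_1$ with $\max(\theta,\rho^q)<\rho_1<\rho$. Let $\eta$ be small, so that in particular $\bar\alpha\eps^{2-2\eta}\to0$. With $|\cdot|_p$ the $\ell^p$ norm, define
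\[
V_n=\av{|X_n-\bar x_n|_p^p}^{1/p},\qquad W_n=\av{e^{-\alpha f(X_n)}I_K(X_n)} .
\]
Let $\tau\ge1$ be the first $n$ at which one of the inequalities
\begin{equation}\label{stop}
V_n+|\zeta_{n-1}|\le\eps^{1-\eta/2}\rho^n,\qquad W_n\le\eps\rho_1^n
\end{equation}
fails. We claim that, uniformly in $n<\tau$,
\begin{equation}\label{claim}
|\bar x_n|\le\eps^{1-\eta}/2,\qquad|e_n|\le o(1)V_n+CW_n .
\end{equation}
We argue by induction. The first bound follows by summing $\bar x_{s+1}-\bar x_s=(1-b)e_s+\zeta_s$ over $s<n$. Then (\ref{wbound}) gives $\av{1-w^\circ}\le C\bar\alpha^{p/2}\av{|X_n|^p}=o(1)$. The second bound follows by applying H\"older's inequality to the first term on the right of
\[
\av{e^{-\alpha f}}\,e_n=\av{(w^\circ-1)(X_n-\bar x_n)}+\av{e^{-\alpha f}I_K\,(X_n-\bar x_n)} .
\]

Let $v_n=\|V_nI_{\{\tau\ge n\}}\|_{L^p}$. We have
\[
X^i_{n+1,l}-\bar x_{n+1,l}=A^i_{n,l}(X^i_{n,l}-\bar x_{n,l})-(A^i_{n,l}-b)e_{n,l}-\zeta_{n,l}.
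\]
Minkowski's inequality, (\ref{vbe}) and (\ref{claim}) give $v_{n+1}\le(\theta+o(1))v_n+C\eps\rho_1^n$. Hence $v_n$ and $\|\zeta_{n-1}I_{\{\tau\ge n\}}\|_{L^p}$ are at most $C\eps\rho_1^n$. The probability that $\tau<\infty$ and the first inequality in (\ref{stop}) fails at $\tau$ is thus at most
\[
C\eps^{p\eta/2}\sum_n(\rho_1/\rho)^{np}\to0 .
\]

Put $\delta_n=\eps^{1-\eta}\rho^n$. On $\{\tau\ge n\}$, (\ref{rec}) and (\ref{claim}) give $|m_{n-1}|\le\eps^{1-\eta}$ and $|D_s|\le\delta_s$ for $s\le n-2$. By induction, $|Y^i_{n-1,l}|\le\delta_{n-1}U^i_{n-1,l}$, and hence $|X^i_{n,l}-m_{n-1,l}|\le\delta_nU^i_{n,l}$. So the fraction of particles in $K$ at time $n$ is at most $C\delta_n^qG_n$. If the second inequality in (\ref{stop}) fails, this fraction is at least
\[
\max\big(1/N,\ e^{-\alpha\Delta}\eps\rho_1^n\big)\ge\eps^{q(1-\eta)-\eta}\rho_1^n .
\]
By Lemma~\ref{le:mom}, the probability that this happens at $\tau$ is at most $C\eps^\eta\sum_n(\rho^q/\rho_1)^n\to0$.

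Thus $\tau=\infty$ whp. On this event $|m_n|\le\eps^{1-\eta}$ for all $n$, $\sum_n|D_n|<\infty$, and $V_n,e_n\to0$.
\end{proof}

\subsection{Common clock and isotropic noise}\label{ssec:others}

\begin{theorem}\label{th:others}
Theorem~\ref{th:trap} holds for the common-clock scheme with $\mu_k$ replaced by $k\mu_1$. It holds for the isotropic scheme (\ref{iso}) with $\mu_k$ replaced by $(1-\varrho)/\varsigma^2$, which exceeds $(1-\varrho)d$. In the latter case $\varrho<1$ replaces the conditions on $A_1$.
\end{theorem}

\begin{proof}
The proofs of Lemma~\ref{le:noinfl} and Theorem~\ref{th:trap} use four facts about the noise:
\begin{enumerate}
\item the domination (\ref{dom}), with $\E|U^i_n|^p$ bounded;
\item the bound $\max_{n\le T}G_n\le\eps^{-\eta}$ whp;
\item the recursion for $\bar x_n$, with (\ref{vbe});
\item among $N/2$ given particles, some particle contracts by the factor $\eps^{2c_1}$, whp at each of the $T$ steps.
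\end{enumerate}

For the common clock, fact 1 concerns a single particle and is unchanged. For fact 2, let $q<k\mu_1$ and $r=q/k$. Given the clock, the conditional mean of $G_n$ is $\binom dkH_n^{rk}$. Jensen's inequality gives $\E G_n^{1/k}\le C\,\E H_n^r=C\,\E(U^1_{n,1})^r\le C$, which suffices. Fact 3 follows by conditioning on $P_n$. For fact 4, whp $P_n\le L$ for all $n\le T$. Given such a $P_n$, the particles contract independently, each with probability at least $cL^{-d/2}\eps^{\nu/2}$.

For (\ref{iso}), rotation invariance gives $|X^i_{n+1}-m_n|=R^i_n|Y^i_n|$ with i.i.d.\ factors $R^i_n$. They are distributed as $R=|b\mathbf e+\varsigma\xi|$, where $\mathbf e$ is a unit vector. Define a scalar $U^i_n$ with $R^i_n$ in place of $|A^i_{n,l}|$, and put $G_n=\av{U_n^q}$ and $\zeta_n=\varsigma\av{|Y_n|\xi_n}$. Facts 1, 3 and 4 hold because $\E R^2=\varrho<1$ and $\PP(R\le t)\ge ct^d$ for $t\le1$. Fact 2 holds whenever $\E R^q<1$. For $0<q<(1-\varrho)/\varsigma^2$, the inequality $R^q\le e^{q(R^2-1)/2}$ gives
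\[
\log\E R^q\le-\frac q2-\frac d2\log(1-q\varsigma^2)+\frac{qb^2}{2(1-q\varsigma^2)}
\le\frac q2\Big(\frac{\varrho}{1-q\varsigma^2}-1\Big)<0 .\qedhere
\]
\end{proof}

\section{Convergence results}\label{sec:conv}

We return to the scheme (\ref{scheme})--(\ref{mult}). Section~\ref{ssec:path} studies particles driven by a prescribed path. Section~\ref{ssec:glob} applies the results to the actual consensus point.

\subsection{Particles driven by a prescribed path}\label{ssec:path}

For a deterministic path $\mm=(m_0,m_1,\dots)$, let $X^i_n(\mm)$ solve the first equation in (\ref{scheme}). We define $Y^i_n$ and $D_n$ from $\mm$ as before, and (\ref{dom}) remains valid. These particles are i.i.d. For a closed axis-parallel box $Q$ put
\[
p_n(\mm,Q)=\PP(X^1_n(\mm)\in Q).
\]
The actual swarm is obtained by substituting the random consensus path for $\mm$. The next lemma permits this substitution in lower bounds.

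\begin{lemma}\label{le:vc}
Let $0<\eta<\nu$ and $t=\eps^{(\nu-\eta)/2}/2$. Whp, simultaneously for all $n\le L^2$, all paths $\mm$ and all boxes $Q$,
\[
\av{I_Q(X_n(\mm))}\ge p_n(\mm,Q)-t\,p_n(\mm,Q)^{1/2}.
\]
In particular, the left side is at least $p_n(\mm,Q)/2$ whenever $p_n(\mm,Q)\ge\eps^{\nu-\eta}$.
\end{lemma}

\begin{proof}
We use the relative Vapnik--Chervonenkis inequality \cite[Theorem~5.1]{BBL}. Let $\PP_N$ be the empirical law of $N$ independent samples from $\PP$. If a class of sets induces at most $\mathcal S$ subsets of any $2N$ points, then the probability that some set $E$ in the class has $\PP(E)-\PP_N(E)>t\,\PP(E)^{1/2}$ is at most $4\mathcal Se^{-Nt^2/4}$.

The coordinate $X^i_{n,l}(\mm)$ is an affine function of $(m_{0,l},\dots,m_{n-1,l})$. Its $n+1$ coefficients depend only on the initial position and the noise of particle $i$. So $\{X^i_n(\mm)\in Q\}$ is an intersection of $2d$ half-space conditions, each on a coefficient vector in $\R^{n+1}$. Sauer's lemma gives $\mathcal S\le(2N+1)^{2d(n+2)}\le e^{CL^3}$. Since $Nt^2=\eps^{-\eta+o(1)}$, a union bound over $n$ finishes the proof.
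\end{proof}

A movement of the consensus point passes into the displacement of every particle. To record this, put $J=\lceil\sqrt L\rceil$. We call a time $n'$ \emph{$u$-active} for a path in either of the following cases:
\begin{itemize}
\item $n'=0$ and $u\le\eps$;
\item for every $l$ there is $s\ge0$ with $n'-J\le s<n'$ and $|D_{s,l}|\ge u$.
\end{itemize}
In the next two lemmas we drop the particle index.

\begin{lemma}\label{le:steer}
There is a constant $C$, depending only on $d$, the law of $A$ and the initial density, with the following property. Let $M\ge\eps$, $M'\ge8M$ and $\max_{s\le n}|m_s|\le M$. If $n'$ is $u$-active and $n-n'\ge C\log(M'/u)$, then
\[
\PP\big(M'/4\le|Y_{n,l}|\le4M'\ \text{for all }l\big)\ge e^{-C(n-n'+J)} .
\]
\end{lemma}

\begin{proof}
Call step $s$ \emph{steered} in coordinate $l$ if $A_{s,l}Y_{s,l}D_{s,l}\le0$ and
\[
|A_{s,l}|\in[2,3]\ \text{ when }|Y_{s,l}|<M',\qquad |A_{s,l}|\in[\tfrac14,\tfrac12]\ \text{ when }|Y_{s,l}|\ge M'.
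\]
The density of $(A_1,\dots,A_d)$ is bounded below on compact sets. So, given the past, a step is steered in all coordinates with probability at least $c$.

In a steered step $|Y_{s+1,l}|=|A_{s,l}||Y_{s,l}|+|D_{s,l}|$, and $|D_{s,l}|\le M'/4$. It follows that the interval $[M'/4,4M']$ is invariant for $|Y_{s,l}|$ and cannot be jumped over. Below this interval $|Y_{s,l}|$ at least doubles, and above it $|Y_{s,l}|$ shrinks by a factor $3/4$ or better. Moreover $|Y_{s+1,l}|\ge|D_{s,l}|$.

Let $n''=\max(n'-J,0)$. With probability at least $1/2$, all $|Y_{n'',l}|$ are at most $CM$ and, if $n'=0$, at least $c\eps$. The upper bound comes from (\ref{dom}) and Lemma~\ref{le:mom}. The lower bound holds because the initial marginals have no atoms. Now steer all steps from $n''$ to $n$. At time $n'$ every $|Y_{n',l}|$ is at least $cu$. As $M'/u\ge4$, all coordinates lie in the invariant interval after $C\log(M'/u)$ further steps.
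\end{proof}

\begin{lemma}\label{le:tilt}
Let $Q$ be a cube whose centre has exactly $k\ge1$ non-zero coordinates. There are $C_*,c_*>0$, independent of $Q$, such that the following holds for all $\kappa\in(0,1)$, all $0<\eta\le c_*\kappa$ and all small $\eps$, uniformly in the path. Suppose that $\eps\le u\le\eps^\kappa$, that $n'$ is $\eps^{2\eta}u$-active, and that $|m_s|\le\eps^{-2\eta}u$ for $s\le n'+C_*L$. Then
\[
p_n(\mm,Q)\ge u^{\mu_k}\eps^{C_*\eta}\qquad\text{for some }n\in(n',n'+C_*L].
\]
\end{lemma}

\begin{proof}
We may assume that the non-zero coordinates are the first $k$. Put $M'=\eps^{-4\eta}u$, so that $M'\le\eps^{\kappa/2}$ if $c_*\le1/8$. The particle travels in three stages.

\emph{Stage 1.} By Lemma~\ref{le:steer}, after $C\eta L$ steps from $n'$ all $|Y_l|$ lie in $[M'/4,4M']$ with probability at least $\eps^{C\eta}$. Relabel this time as $0$.

\emph{Stage 2.} Since $\Phi_k(\mu_k)=1$, the density $|A_1\cdots A_k|^{\mu_k/k}$ defines a new law $\tilde\PP$ for the multipliers of one step. For $l\le k$ we have $\tilde\E\log|A_l|=\Phi_k'(\mu_k)=:v>0$. For $l>k$ we have $\tilde\E\log|A_l|=:v'<v$. Indeed, given $P$, these coordinates keep their original law, while tilting by a positive power of $|A_l|$ strictly increases the mean of $\log|A_l|$.

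Let $n_0=\lfloor v^{-1}\log(1/M')\rfloor\le L/v$ and $\Pi_{j,l}=\prod_{s<j}A_{s,l}$. Consider the event
\[
E=\Big\{\big|\log|\Pi_{j,l}|-j\,\tilde\E\log|A_l|\big|\le\eta L\ \text{ for all }j\le n_0,\ l\le d\Big\}.
\]
With independent tilted steps, $\tilde\PP(E)\to1$ by the strong law of large numbers. Undoing the tilt gives
\[
\PP(E)\ge\tfrac12e^{-\mu_k(n_0v+\eta L)}\ge\tfrac12u^{\mu_k}.
\]
By (\ref{rec}),
\[
Y_{n_0,l}=\Pi_{n_0,l}\Big(Y_{0,l}-\sum_{j<n_0}D_{j,l}/\Pi_{j+1,l}\Big).
\]
On $E$ and for $l\le k$, the sum is $O(\eps^{-3\eta}u)=o(M')$. Hence $c\eps^\eta\le|Y_{n_0,l}|\le C\eps^{-\eta}$. For $l>k$ we get
\[
|Y_{n_0,l}|\le CL\eps^{-2\eta}(M')^{1-\max(v',0)/v},
\]
which tends to zero if $c_*$ is small.

\emph{Stage 3.} For $C\eta L$ steps, steer the first $k$ coordinates as in Lemma~\ref{le:steer} with $1$ in place of $M'$, and require $|A_l|\le1$ for $l>k$. This has probability at least $\eps^{C\eta}$. Afterwards $|Y_l|\in[1/4,4]$ for $l\le k$, and $Y_l=o(1)$ for $l>k$. One more step lands in $Q$ with probability at least $c(Q)\ge\eps^\eta$.

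The constants multiplying $\eta$ do not depend on $\eta$, $\kappa$ or $Q$. Multiplying the three probabilities proves the lemma.
\end{proof}

For best-particle selection, these lemmas already show that Theorem~\ref{th:trap} is sharp for traps of every order.

\begin{theorem}\label{th:k}
Let $\alpha=\infty$, let the trap have order $k$, and suppose that $f<0$ at some point with $k$ non-zero coordinates. If $\nu>\mu_k$, then whp the consensus point enters $K$ within $C_*L$ steps.
\end{theorem}

\begin{proof}
Let $Q$ be a cube centred at that point, with $f<0$ on $Q$. If $m_n\notin K$ for all $n\le C_*L$, then $c|m_n|^2\le f(m_n)\le f(m_0)\le C\eps^2$ for these $n$. Apply Lemma~\ref{le:tilt} with $n'=0$, $u=\eps$ and $\mu_k+C_*\eta<\nu-\eta$. On the event of Lemma~\ref{le:vc}, some particle lies in $Q$ at a time $n\le C_*L$. Then $f(m_n)<0$, so $m_n\in K$, a contradiction.
\end{proof}

\subsection{Convergence towards the global minimizer}\label{ssec:glob}

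For finite $\alpha$, the particles in $K$ may move the consensus point by a small amount. To use Lemma~\ref{le:tilt} again at the new scale, we must know that all coordinates have moved by comparable amounts.

\begin{lemma}\label{le:active}
Let $f$ be a two-funnel function and $0<2\eta<\kappa<1$. Whp, for every $n\le L^2$ with $u_n\le\eps^\kappa$, some time $n'\le n$ is $\eps^{2\eta}u_n$-active for the consensus path.
\end{lemma}

\begin{proof}
We work on the event of Lemma~\ref{le:noinfl} with $T=L^2+1$.

\emph{The case $a<\infty$.} Here $\eps^\kappa\le u^-$. If $u_n\le\eps^{1-2\eta}$, take $n'=0$. Otherwise let $\pi=\max_{s\le n}\pi_s$ be attained at $n'$. By (\ref{up}), $u_n\le C(\eps+L^2\pi)$, so $\pi\ge cu_n/L^2$. Lemma~\ref{le:noinfl}(b) then gives, uniformly in $0\le s\le n$,
\[
e_s=\pi_sm_s^K+o(\pi),\qquad\zeta_{s-1}=o(\pi).
\]
With $J'=\min(J,n')$, the last identity in (\ref{rec}) yields
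\[
e_{n'}=\sum_{j=0}^{J'-1}b^j\big(D_{n'-1-j}-\zeta_{n'-1-j}\big)+b^{J'}e_{n'-J'} .
\]
The last term is $o(\pi)$, because $b^J\to0$ and $\pi_0=0$. Every coordinate of $e_{n'}$ is at least $r_0\pi$. So for each $l$, one of the $|D_{n'-1-j,l}|$ is at least $(1-b)r_0\pi/2\ge\eps^{2\eta}u_n$.

\emph{The case $a=\infty$.} Call $s\le L^2$ a \emph{visit} if $u_s\le\eps^\kappa$ and some particle lies in $K$ at time $s$. Such a particle has $r_0\le|Y_{s,l}|\le C$ for all $l$. Given $\mathcal F_s$, it therefore lands in $\{f\le-\Delta/2\}$ at the next step with probability at least $c$. If it does, then $\pi_{s+1}\ge1/2$, because $Ne^{-\alpha\Delta/2}\to0$. By (\ref{down}), $u_{s+1}>\eps^\kappa$, and there are no further visits. Hence, outside an event of probability at most $(1-c)^J\to0$, there are at most $J$ visits.

Let $C_1$ be a large constant. Let $n'$ be the last time in $[1,n]$ with $\pi_{n'}>C_1\hat u_{n'-1}$, and put $n'=0$ if there is none. Then $n'$ is $cu_{n'}$-active. This follows from (\ref{up}) and (\ref{down}) if $n'>0$, and from $u_0=C_0\eps$ otherwise. For $n'\le s<n$, (\ref{up}) gives $u_{s+1}\le C\hat u_s$ if $s+1$ is a visit, and $u_{s+1}\le(1+\eps^c)\hat u_s$ if it is not. By (\ref{iter}), $u_n\le2C^J\eps^{-\eta}u_{n'}$. Since $J=o(L)$, we get $cu_{n'}\ge\eps^{2\eta}u_n$.
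\end{proof}

We can now prove the main convergence result.

\begin{theorem}\label{th:success}
Let $f$ be a two-funnel function, and let $\min(\nu,1+a\Delta)>\mu_d$. For every $\delta>0$ there is $C$ such that, whp, at some time $n\le CL$,
\[
|m_n-x^*|\le\delta\qquad\text{and}\qquad\#\{i:|X^i_n-x^*|\le\delta\}\ge(1-\delta)N .
\]
\end{theorem}

\begin{proof}
If $a<\infty$, then $\mu_d>1$ by Assumption~\ref{as:reg}. So $a>0$ in all cases. We choose $\kappa$ in Step~3, and then $\eta$ small in terms of $\kappa$. We work on the events of Lemmas~\ref{le:noinfl}, \ref{le:vc} and~\ref{le:active}, and $\mm$ denotes the consensus path. All times below are $O(L)$, and hence less than $L^2$. Let $n_1$ be the first time with $u_{n_1}>\eps^\kappa$.

\emph{Step 1: $n_1\le CL$.} Let $T_*=\lceil C_*L\rceil$ and $n\le T_*/\eta$. Suppose that
\begin{equation}\label{stall}
u_{n+T_*}\le\min(\eps^{-\eta}u_n,\ \eps^\kappa).
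\end{equation}
Let $Q\subset K$ be a cube centred at $x^*$ on which $f\le-\Delta+\eta$. By Lemmas~\ref{le:active} and~\ref{le:tilt}, there is $1\le s\le n+T_*$ with
\[
p_s(\mm,Q)\ge u_n^{\mu_d}\eps^{C_*\eta}\ge\eps^{\nu-\eta}.
\]
The last inequality uses $\nu>\mu_d$. By Lemma~\ref{le:vc}, at least a fraction $u_n^{\mu_d}\eps^{C_*\eta}/2$ of the particles lie in $Q$ at time $s$. Each particle outside $K$ has weight at most $1$. Therefore
\[
\pi_s\ge\min\Big(\tfrac12,\ \tfrac14u_n^{\mu_d}\eps^{C_*\eta}e^{\alpha(\Delta-\eta)}\Big)\ge\eps^{-3\eta}u_n .
\]
For $a=\infty$ the last inequality is clear. For $a<\infty$ and small $\eta$, it follows from $u_n^{\mu_d-1}\ge\eps^{\mu_d-1}$ and $a\Delta>\mu_d-1$.

On the other hand, $\hat u_{s-1}\le\eps^{-2\eta}u_n$. So (\ref{down}) gives $u_s\ge c\eps^{-3\eta}u_n$, which contradicts (\ref{stall}). Thus, until time $n_1$, the sequence $u_n$ gains a factor $\eps^{-\eta}$ in every $T_*$ steps. It follows that $n_1\le\lceil1/\eta\rceil T_*$.

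\emph{Step 2: some $n'\le n_1$ is $\eps^{3\kappa}$-active.} If $u_{n_1-1}\ge\eps^{2\kappa}$, this follows from Lemma~\ref{le:active}. Otherwise $\hat u_{n_1-1}=o(\eps^\kappa)$, and (\ref{up}) forces $\pi_{n_1}\ge c\eps^\kappa$. By (\ref{down}) we may then take $n'=n_1$.

\emph{Step 3: the consensus point reaches $x^*$.} We need the following form of the Laplace principle. Suppose that at least a fraction $\eps^{\kappa'}/2$ of the particles have $f\le y$, and that $ag>\kappa'$ for some $g>0$. Then
\begin{equation}\label{laplace}
\text{the consensus point is within $o(1)$ of the convex hull of }\{f\le y+g\}.
\end{equation}
This is clear for $\alpha=\infty$. For finite $\alpha$, the particles with $f>y+g$ contribute to the weighted average of $1+|x|$ at most
\[
2\eps^{-\kappa'}\sup_{f(x)>y+g}(1+|x|)e^{-\alpha(f(x)-y)}\le C\eps^{-\kappa'}e^{-(\alpha-1)g}\to0 .
\]

Let $Q_0=[-1,1]^d$. Choose $M\ge2$ such that $K$ and $\{f\le\max_{Q_0}f+1\}$ lie in the ball of radius $M-1$. For a small $\delta'\le\delta$, choose $g\in(0,1]$ such that $\{f\le-\Delta+2g\}$ lies within $\delta'/2$ of $x^*$. Let $Q_1$ be a cube centred at $x^*$ on which $f\le-\Delta+g$. Put $n_*=\lceil C_1\kappa L\rceil$, where $C_1$ is four times the constant of Lemma~\ref{le:steer}.

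We claim that there is $C_2$, independent of $\kappa$, with the following property. If $n'\le n\le n'+2n_*$ and $|m_s|\le M$ for all $s<n$, then
\begin{equation}\label{mass}
p_n(\mm,Q_0)\ge\eps^{C_2\kappa},\qquad\text{and also}\quad p_n(\mm,Q_1)\ge\eps^{C_2\kappa}\ \text{ if }n>n'+n_* .
\end{equation}
For the first bound, $p_{n'}(\mm,Q_0)\ge1/2$ by (\ref{dom}) and Lemma~\ref{le:mom}, since $u_{n'-1}\le\eps^\kappa$. Next, $X_{s+1,l}=X_{s,l}+(A_{s,l}-1)Y_{s,l}$. A particle in $Q_0$ thus stays there if, in each coordinate, $|A_{s,l}-1|\le1/(M+1)$ and the increment points towards zero. This has probability at least $c(M)$ per step. The second bound follows from Lemma~\ref{le:steer} at time $n-1$, with $M'=8M$ and $u=\eps^{3\kappa}$, and one further step into $Q_1$.

Now fix $\kappa$ with $C_2\kappa<\min(\nu/2,ag)$, and take $\eta<\nu/2$. By Lemma~\ref{le:noinfl}(a), $|m_s|\le M$ for $s\le n_1$. The first bound in (\ref{mass}), Lemma~\ref{le:vc} and (\ref{laplace}) extend this by induction to all $s\le n'+2n_*$. In the same way, the second bound gives
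\[
|m_n-x^*|\le\delta'\qquad\text{for }n'+n_*<n\le n'+2n_* .
\]

\emph{Step 4: the particles follow.} Take $0<p<\min(1,\mu_1)$. For a deterministic path with the properties just obtained, and for $n$ in the last interval,
\[
\E|X_{n+1,l}(\mm)-x^*_l|^p\le\E|A_1|^p\;\E|X_{n,l}(\mm)-x^*_l|^p+\E|1-A_1|^p\,(\delta')^p .
\]
These moments are bounded by (\ref{dom}), and $\E|A_1|^p<1$. At $n=n'+2n_*$ they are therefore at most $C(\delta')^p+o(1)$, with $C$ depending only on $p$ and the law of $A_1$. Let $Q_2$ be the cube inscribed in the ball of radius $\delta$ about $x^*$. If $\delta'$ was chosen small enough, Markov's inequality gives $p_n(\mm,Q_2)\ge1-\delta/2$. Lemma~\ref{le:vc} completes the proof.
\end{proof}

\begin{remark}[Distant initialization at fixed $\alpha$]
Let $f$ be a two-funnel function. Run the scheme on $R^2f(x/R)$ with any fixed $\alpha>0$, a fixed initial density on $[-1,1]^d$, and $N=R^{\nu+o(1)}$. Dividing positions by $R$ gives our setting with $\eps=1/R$ and weight parameter $\alpha R^2$. Only Assumption~\ref{as:log} is then required of the noise. If $\nu>\mu_d$, the swarm gathers within $\delta R$ of the global minimizer in $O(\log R)$ steps. If $\nu<\mu_d$, the consensus point stays within $R^\eta$ of the origin for $R^{o(1)}$ steps. The critical swarm size is thus $R^{d\mu_1+o(1)}$ without jumps and at most $R^{\mu_\infty+o(1)}$ with them.
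\end{remark}

\section{Examples}\label{sec:ex}

The first example illustrates the size of the exponents. The second shows that a gap is also present when $\eps$ is fixed and $d\to\infty$.

\begin{example}
For $0<\Delta<1$ and $\mathbf 1=(1,\dots,1)$, the double sphere
\[
f(x)=\min\big(|x|^2,\ |x-\mathbf 1|^2-\Delta\big)
\]
is a two-funnel function in every dimension. Take $h=0.01$, $\beta=1$, $\sigma^2=1/2$, $\gamma=10$ and $\lambda=0.009$. Then $\E A_1^2=0.9991$, and (\ref{mubound}) gives $\mu_d<5.8$ for all $d$. So $N=\lceil\eps^{-6}\rceil$ and $\alpha=5L/\Delta$ succeed in each dimension as $\eps\to0$. Now replace the jumps by Brownian noise of the same variance, or keep them but use one clock for all particles. Success then requires both $\nu>2d$ and $a\Delta>2d-1$.
\end{example}

\begin{example}
For $\Theta>1$ and $\psi(y)=\min(y,1)$, consider the mean-field energy
\[
f_d(x)=\frac{|x|^2}d-\Theta\,S(x)^2,\qquad S(x)=\frac1d\sum_{l=1}^d\psi(x_l^2).
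\]
The origin is a local minimizer with value $0$. The minimum is $1-\Theta$, attained on $\{-1,1\}^d$. We take $\alpha=\infty$ and initial positions uniform on $[-\eps,\eps]^d$.
\end{example}

\begin{theorem}\label{th:gap}
Let (\ref{ms}) hold, and let $\Theta$ exceed a suitable absolute constant. There is $\eps_0>0$, independent of $d$, such that the following hold for every $\eps\le\eps_0$.
\begin{enumerate}
\item[(a)] If $\lambda\gamma=0$, then $\PP\big(\min_{n\le T}f_d(m_n)<0\big)\le NTe^{-d/(4\Theta)}$ for all $N,T,d$.
\item[(b)] If $\lambda\gamma>0$, then $\lim_{N\to\infty}\liminf_{d\to\infty}\PP\big(f_d(m_1)\le\frac12\min f_d\big)=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof constants do not depend on $d$.

(a) Let $\tau\ge1$ be the first time at which some particle has $S\ge1/(2\Theta)$. Before $\tau$, all particles satisfy $f_d(x)\ge|x|^2/(2d)\ge0$. Since $f_d(m_n)\le f_d(m_0)\le\eps^2$, we get $|m_n|^2\le2\eps^2d$ for $n<\tau$. Replace $m_n$ by $0$ for $n\ge\tau$. This does not change the particles up to time $\tau$.

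By (\ref{ms}), there is $\theta<1$ with $\E(A_1x+(1-A_1)m)^2\le\theta x^2+Cm^2$ for all real $x,m$. Put $F_j(x)=\prod_l(1+\psi(\theta^jx_l^2))$. The function $\psi$ is increasing, concave and $1$-Lipschitz, and the coordinates of $A$ are independent. Hence
\[
\E\big(F_j(X^i_{s+1})\mid\mathcal F_s\big)\le\prod_l\big(1+\psi(\theta^{j+1}(X^i_{s,l})^2)+C\theta^jm_{s,l}^2\big)\le e^{2C\theta^j\eps^2d}F_{j+1}(X^i_s).
\]
Iterating gives $\E F_0(X^i_n)\le e^{C\eps^2d}$ for all $n$. Since $F_0\ge2^{dS}$,
\[
\PP(\tau\le T)\le NT\,e^{C\eps^2d}\,2^{-d/(2\Theta)}\le NTe^{-d/(4\Theta)}
\]
for small $\eps$.

(b) Fix $N$ and let $d\to\infty$. With probability tending to one, any two initial particles differ by at least $\eps/20$ in at least $0.9d$ coordinates. For small $\eps$ there is $j$ with $400\le\eps\sigma_j\le800$. With probability $1-(1-\PP(P=j))^{N-1}$, some particle other than the best one has $P^i_0=j$.

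The new coordinates of this particle are conditionally independent Gaussians. Their means are at most $\eps$ in modulus, their standard deviations are at most $1600$, and at least $0.9d$ of the standard deviations are $20$ or more. By Chebyshev's inequality, $S(X^i_1)\ge0.8$ and $|X^i_1|^2/d\le3\cdot10^6$ with probability tending to one. Then $f_d(m_1)\le3\cdot10^6-0.64\,\Theta\le-\Theta/2$, provided that $\Theta\ge3\cdot10^7$.
\end{proof}

\section{Concluding remarks}

We have determined, to leading logarithmic order, the number of particles and the weight parameter that CBO needs to pass from a wrong funnel to the right one. Both are governed by one exponent. It is proportional to the dimension for anisotropic Brownian noise and bounded for the jump-diffusion scheme of \cite{KST}. The threshold for $\alpha$ is lower than a direct use of the Laplace principle suggests, because the interaction amplifies the pull of a few explorers.

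The results have the following limits. In Sections~\ref{sec:trap} and~\ref{sec:conv} the dimension is fixed as $\eps\to0$, and the factors $\eps^{o(1)}$ depend on it. It is the exponent that is bounded in $d$, and we do not claim to explain the success rates of the small swarms in \cite{KST}. Theorem~\ref{th:gap} is uniform in $d$, but it uses the symmetry of its objective. As in \cite{FKR}, Theorem~\ref{th:success} gives accuracy at a finite time. Theorem~\ref{th:others} gives lower bounds only. Finally, we treated the Euler scheme with constant coefficients. The continuous-time model, where successive jumps multiply, and time-dependent coefficients are not covered.

\end{document}
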